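\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\begin{document}

\title{Filter Bubbles with Many Candidates: Order-Faithful Media Can Backfire under Every Majority-Consistent Rule but Minimax}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Filter Bubbles with Many Candidates}
\institute{}
\maketitle

\begin{abstract}
In the two candidate model of Sunil and Nath, an influential media source that gets the sign of the margin right can only reduce the surprise of voters in filter bubbles. They asked what happens with more candidates. We answer this in their two-parameter connection model, with one class of voters for each ranking. Call a media report \emph{faithful} if it puts the head-to-head margins in their true order. We consider all anonymous, homogeneous voting rules that have a nowhere dense set of ties and elect any candidate ranked first by a majority. For every number $m\ge3$ of candidates, minimax is, up to ties, the only such rule under which faithful media never increases surprise. For minimax we find the exact media weight that each voter needs. For every other such rule and every $\eta>0$, there are an electorate, connection probabilities and a media weight for which a faithful report within $\eta$ of the truth raises the surprised fraction from at most $\frac12+\eta$ to at least $1-\eta$. The main step concerns elections with distinct nonzero margins. On these, minimax is the only single-valued Condorcet rule that satisfies positive involvement and depends only on the order of the margins. Holliday suggested such a characterisation for four candidates, and we prove it for any number.
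\end{abstract}

\section{Introduction}
People who judge an election by their acquaintances are often surprised by the result, because their acquaintances tend to vote as they do. The natural remedy is a trusted source of information about the whole electorate. Sunil and Nath~\cite{SN} made this precise for two candidates. Their voters combine a media report with the votes of their social connections. As long as the report has the right candidate ahead, giving it more weight moves every voter towards the correct prediction.

With three candidates the remedy can do harm. Suppose that instant runoff is used, and that the rankings $a\succ b\succ e$, $b\succ a\succ e$ and $e\succ b\succ a$ are held by $51\%$, $40\%$ and $9\%$ of the voters. Then $a$ wins. Suppose also that each voter overweights her own group by a factor of five. A voter in the last group sees the proportions $51:40:45$, expects $b$ to be eliminated, and correctly predicts $a$. Now let a perfectly accurate media source reduce the factor from five to two. She sees $51:40:18$, expects $e$ to be eliminated, and predicts $b$. The other predictions do not change, so the media raises the surprised fraction from $40\%$ to $49\%$.

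Whether good information reduces surprise therefore depends on the voting rule. In this work we ask which rules guarantee that it does.

\subsection{Related work}
Dey, Kothari and Nath~\cite{DKN} introduced the boolean notion of surprise that we use, together with a block model having one class for each ranking. For three candidates they compared plurality, Borda and veto, and found that none of them is best for all classes. Sunil and Nath~\cite{SN} added the media as a Beta prior and obtained thresholds for two candidates. They left open the case of more candidates, noting that the answer would depend on the voting rule. Misleading neighbourhoods are also studied under the name of majority illusions~\cite{LYW}.

The minimax rule of Simpson and Kramer~\cite{Kramer,Simpson} elects the candidate whose worst head-to-head defeat is smallest. It satisfies \emph{positive involvement}: adding voters who rank the winner first does not make that candidate lose~\cite{Perez}. Many Condorcet rules fail this axiom, by arguments that go back to Moulin~\cite{Moulin} and P\'erez~\cite{Perez}. For three candidates, minimax has been characterised through axioms of this kind by Holliday and Pacuit~\cite{HP} and by Brandt, Dong and Peters~\cite{BDP}.

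The closest result to our main step is due to Holliday~\cite{H24}. He showed that positive involvement, the Condorcet winner and loser criteria, resolvability and dependence only on the order of the margins are inconsistent with four candidates. He suggested that the axioms other than the Condorcet loser criterion might characterise minimax for four candidates~\cite[footnote 11]{H24}. He later proved a five candidate impossibility without the order assumption~\cite{H26}. Neither impossibility identifies the rules that remain when the Condorcet loser criterion is dropped.

\subsection{Our contribution}
We call a report faithful if it orders the head-to-head margins correctly, however much it exaggerates or understates them. For two candidates this is the condition, from~\cite{SN}, that the bias towards the loser is smaller than the winner's lead. We prove the following for every $m\ge3$.
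\begin{enumerate}
\item Under minimax, a faithful report never turns a correct prediction into a wrong one, and the winner's supporters are never surprised. Theorem~\ref{thm:minimax} gives the exact threshold for each class of voters.
\item On elections with distinct nonzero margins, minimax is the only single-valued Condorcet rule that satisfies positive involvement and depends only on the order of the margins (Theorem~\ref{thm:ordinal}). The set of candidates is fixed, and neutrality is not assumed. The impossibility theorem of~\cite{H24} follows.
\item Under any other majority-consistent rule in our model, and for suitable parameters, a faithful and almost exact report can mislead nearly half of the electorate or more, leaving almost everybody surprised (Theorem~\ref{thm:backfire}).
\end{enumerate}
Together these characterise minimax by the effect of the media on surprise (Corollary~\ref{cor:main}). Section~\ref{sec:assumptions} shows what changes when the assumptions are varied.

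\section{Model}
The model has the four components of~\cite{SN}. The voter model describes the electorate and the voting rule. The connection model generates a directed social network. The perception model turns a voter's observations into a prediction, and the media model specifies which reports are allowed.

\subsection{Voter model}
Let $A$ be a set of $m\ge3$ candidates and $L$ the set of rankings of $A$. Voters with the same ranking form a class. A \emph{profile} is a point $x$ of the simplex $\Delta$ of probability vectors on $L$. We write $\mathbf 1_\sigma$ for the profile concentrated on $\sigma$. In an election with $n$ voters, class $\sigma$ has $nx_\sigma$ members, rounded up or down.

A \emph{voting rule} is a map $f:\Delta\to A$, so rules are anonymous and homogeneous. We apply $f$ to any nonzero nonnegative vector by normalising it. A profile is \emph{clear} if $f$ is constant on a neighbourhood of it in $\Delta$. The other profiles play the role of ties. The clear profiles form an open set, and we assume throughout that this set is dense. The rule is \emph{majority-consistent} if it elects $a$ whenever more than half of the voters rank $a$ first.

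A \emph{margin matrix} is a real array $X=(X_{ij})$, indexed by ordered pairs of distinct candidates, with $X_{ij}=-X_{ji}$. Put $V^\sigma_{ij}=1$ if $\sigma$ ranks $i$ above $j$, and $V^\sigma_{ij}=-1$ otherwise. The margins of $x$ are $\mu(x)=\sum_\sigma x_\sigma V^\sigma$. The worst defeat of $a$ is
\[
d_a(X)=\max_{b\ne a}X_{ba}.
\]
Candidate $a$ is a \emph{Condorcet winner} if $d_a(X)<0$, and a \emph{minimax winner} if it minimises $d_a(X)$.

We say that $f$ \emph{is minimax} if it elects a minimax winner at every clear profile. In that case the minimax winner at a clear profile $x$ is unique. Indeed, if $b$ were tied with $a=f(x)$, then adding a small mass of voters who rank $b$ first and $a$ last would give a clear profile at which $f$ elects $a$ although $d_b<d_a$.

We use McGarvey's construction~\cite{McG}. The rankings $(i,j,r_1,\dots,r_{m-2})$ and $(r_{m-2},\dots,r_1,i,j)$ together add $2$ to the margin of $i$ over $j$ and cancel on every other pair. Hence every margin matrix with even integer entries arises from a finite set of voters. By mixing with the uniform profile, every margin matrix with sufficiently small entries equals $\mu(x)$ for some $x$ of full support.

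\subsection{Voter connection model}
Fix $0<q<p\le1$. A voter observes each other member of her class with probability $p$, and each voter outside her class with probability $q$. All these directed edges are independent. Let $N_{\nu,\tau}$ be the number of voters of class $\tau$ whom voter $\nu$ observes.

\subsection{Voters' winner perception model}
The media reports a profile $y$ and has global weight $c\ge0$. Each voter starts from the Dirichlet prior with parameters $1+cny_\tau$. For two candidates this is the Beta prior of~\cite{SN}, up to an additive constant in the parameters. Her data are her own ranking and those she observes. The maximum a posteriori estimate of a voter $\nu$ in class $\sigma$ is then proportional to
\begin{equation}\label{eq:map}
cny+(N_{\nu,\tau})_{\tau\in L}+\mathbf 1_\sigma .
\end{equation}
She applies $f$ to this estimate, and is \emph{surprised} if the result differs from the true winner. Define the \emph{view} of class $\sigma$ by
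\begin{equation}\label{eq:view}
z_\sigma(c)=cy+qx+(p-q)x_\sigma\mathbf 1_\sigma .
\end{equation}
We call the weight $c$ \emph{clear} if $x$ is clear and so is $z_\sigma(c)$ for every $\sigma$ with $x_\sigma>0$.

\begin{lemma}\label{lem:conc}
If $c$ is clear and $n$ is sufficiently large, the winner is $f(x)$. Moreover, with probability at least $1-2\,m!\,ne^{-2\sqrt n}$, every voter of every class $\sigma$ predicts $f(z_\sigma(c))$.
\end{lemma}
\begin{proof}
Each $N_{\nu,\tau}$ is binomial with at most $n$ trials. By Hoeffding's inequality, it deviates from its mean by $n^{3/4}$ or more with probability at most $2e^{-2\sqrt n}$. Take a union bound over $\nu$ and $\tau$. Outside this event, \eqref{eq:map} divided by $n$ is within $O(n^{-1/4})$ of \eqref{eq:view}. The true profile is within $O(1/n)$ of $x$, and $f$ is constant near each of these limits. \qed
\end{proof}

We therefore say that class $\sigma$ is surprised at a clear weight $c$ if $f(z_\sigma(c))\ne f(x)$. The surprised fraction of the electorate is
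\[
S(c)=\sum_{\sigma:\ f(z_\sigma(c))\ne f(x)}x_\sigma ,
\]
and $S(0)$ is the surprised fraction without the media.

\subsection{Traditional media model}
The report $y$ is \emph{accurate} if $y=x$. It is \emph{order-faithful}, or simply \emph{faithful}, if
\[
\mu(y)_{ij}>\mu(y)_{kl}\iff\mu(x)_{ij}>\mu(x)_{kl}
\]
for all ordered pairs $(i,j)$ and $(k,l)$. Taking $(k,l)=(j,i)$ shows that a faithful report names the winner of every head-to-head contest correctly. It also says correctly which of any two contests is closer.

In~\cite{SN} the winner has share $\frac12+\epsilon$ and reported share $\frac12+\epsilon-\delta$. Faithfulness then means exactly that $\delta<\epsilon$, which is the range in which the media is shown there to help all voters.

\section{Theoretical analysis}
We first analyse minimax. We then study rules that depend only on the order of the margins, and finally use that study to treat all majority-consistent rules.

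\subsection{Minimax -- Results}
A voter's bubble shifts every margin by the same amount, upwards or downwards according to her ranking. It can hide the true winner only by inflating one of the winner's defeats while deflating all the larger defeats of some rival.

Suppose that $X=\mu(x)$ has a unique minimax winner $a$. Let $T_\sigma$ be the set of pairs $(e,b)$ of candidates other than $a$, possibly with $e=b$, such that $\sigma$ ranks $e$ above $a$, and $X_{gb}\le X_{ea}$ for every $g$ that $\sigma$ ranks above $b$. This set does not depend on the media.

\begin{theorem}\label{thm:minimax}
Let $X=\mu(x)$ have a unique minimax winner $a$, and let $y$ be a faithful report with $Y=\mu(y)$. Then $a$ is the unique minimax winner of $z_\sigma(c)$ if and only if
\begin{equation}\label{eq:threshold}
2(p-q)x_\sigma<q\bigl(d_b(X)-X_{ea}\bigr)+c\bigl(d_b(Y)-Y_{ea}\bigr)\qquad\text{for all }(e,b)\in T_\sigma .
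\end{equation}
If this holds for some weight, it holds for every larger weight. If $\sigma$ ranks $a$ first, it holds for every weight.
\end{theorem}
\begin{proof}
Put $B=qX+cY$ and $u=(p-q)x_\sigma$. The view has margins $Z=B+uV^\sigma$, up to normalisation. The entries of $X$, $Y$ and $B$ are in the same order. Hence $a$ is the unique minimax winner of all three, and $d_b(B)=qd_b(X)+cd_b(Y)$ for every $b$.

Candidate $a$ is the unique minimax winner of $Z$ exactly when, for all $e,b\ne a$, some $g\neq b$ satisfies $Z_{gb}>Z_{ea}$. Fix $e$ and $b$.

If $\sigma$ ranks $a$ above $e$, choose $g$ with $B_{gb}=d_b(B)$. Then $Z_{gb}\ge d_b(B)-u>B_{ea}-u=Z_{ea}$, so the requirement holds.

If $\sigma$ ranks $e$ above $a$, then $Z_{ea}=B_{ea}+u$. A candidate $g$ ranked above $b$ meets the requirement exactly when $X_{gb}>X_{ea}$. Such a $g$ exists unless $(e,b)\in T_\sigma$. When $(e,b)\in T_\sigma$, every $g$ attaining $d_b(B)$ is ranked below $b$, because $d_b(X)>X_{ea}$. The requirement is then equivalent to $d_b(B)-u>B_{ea}+u$, which is \eqref{eq:threshold}.

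Finally, the coefficient of $c$ is at least $d_b(Y)-d_a(Y)>0$, and $T_\sigma$ is empty if $\sigma$ ranks $a$ first. \qed
\end{proof}

The proof also works for two candidates. For the minority class, \eqref{eq:threshold} then reads $p(1-2\epsilon)<q(1+2\epsilon)+4c(\epsilon-\delta)$, which is the threshold of~\cite[Theorem 2]{SN}.

\subsection{Ordinal rules -- Results}
A margin matrix is \emph{generic} if its $m(m-1)$ entries are distinct, and hence nonzero. The \emph{walls} $X_{ij}=X_{kl}$, for $(i,j)\ne(k,l)$, divide the generic matrices into open convex cones, which we call \emph{chambers}. Two generic matrices are in the same chamber exactly when their entries are in the same order. A line through a generic matrix contains only finitely many matrices that are not generic.

\begin{theorem}\label{thm:ordinal}
Let $F$ assign a candidate to every generic margin matrix. Suppose that:
\begin{itemize}
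\item \emph{(Ordinality)} $F$ is constant on each chamber.
\item \emph{(Condorcet)} $F$ elects the Condorcet winner whenever there is one.
\item \emph{(Positive involvement)} $F(X+tV^\sigma)=F(X)$ whenever $t>0$, both matrices are generic, and $\sigma$ ranks $F(X)$ first.
\end{itemize}
Then $F(X)$ is the minimax winner of $X$ for every generic $X$.
\end{theorem}

Like Holliday's four candidate argument~\cite{H24}, the proof alternates between adding supporters of one candidate and removing supporters of another. To handle any number of candidates, we attach to each counterexample a set of candidates, and show that these operations can always enlarge the set.

In the next four lemmas, $F$ satisfies the hypotheses of the theorem and $X,X'$ are generic. The first lemma is due to Moulin and P\'erez~\cite{Moulin,Perez}; see also~\cite[Lemma 2]{H24}.

\begin{lemma}\label{lem:exclude}
If $X_{ge}>d_g(X)$, then $F(X)\ne e$.
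\end{lemma}
\begin{proof}
Since $d_g(X)\ge-X_{ge}$, we have $X_{ge}>0$. Let $\sigma$ rank $e$ first and $g$ second. Choose $t$ with $\max\{0,d_g(X)\}<t<X_{ge}$ such that $X+tV^\sigma$ is generic. Its Condorcet winner is $g$. So $F(X)=e$ would contradict positive involvement. \qed
\end{proof}

The second lemma says that a winner keeps winning as long as none of its own margins is overtaken by another entry.

\begin{lemma}\label{lem:monotone}
Let $F(X)=w$. Suppose that $X_{we}>X_{ij}$ implies $X'_{we}>X'_{ij}$, for every $e\ne w$ and every ordered pair $(i,j)$. Then $F(X')=w$.
\end{lemma}
\begin{proof}
Two distinct walls meet in codimension two. After perturbing $X'$ within its chamber, we may therefore assume that the segment from $X$ to $X'$ crosses walls one at a time. We show that each crossing preserves the winner $w$.

Suppose that the segment crosses a wall at $Z$, where $Z_{ij}=Z_{kl}$. Label the pairs so that
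\[
X_{kl}>X_{ij}\quad\text{and}\quad X'_{kl}<X'_{ij}.
\]
The hypothesis gives $k\ne w$. By antisymmetry, $X_{ji}>X_{lk}$ and $X'_{ji}<X'_{lk}$, so also $j\ne w$.

The requirements that $i$ be above $j$ and that $l$ be above $k$ are compatible, since $(i,j)\ne(k,l)$. Neither of them puts a candidate above $w$. Hence some ranking $\sigma$ satisfies both and has $w$ first. Now $V^\sigma_{ij}-V^\sigma_{kl}=2$. For small $t>0$, the matrices $Z-tV^\sigma$ and $Z+tV^\sigma$ thus lie in the chambers just before and just after the crossing, respectively. By positive involvement and ordinality, if $w$ wins in the first chamber then it wins in the second. \qed
\end{proof}

Call $X$ \emph{bad} if $F(X)$ is not its minimax winner. Let $X$ be bad, with minimax winner $a$. Then $d_a(X)>0$, by the Condorcet hypothesis. Call an ordered pair $(i,j)$ a \emph{strong arc} if $X_{ij}>d_a(X)$. No strong arc enters $a$, and at least one enters every other candidate. No two strong arcs are opposite to each other. Let $R(X)$ be the set of candidates reachable from $a$ along strong arcs, including $a$ itself.

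The third lemma reorders the strong arcs so as to move the winner out of $R(X)$ and away from one further candidate.

\begin{lemma}\label{lem:reorder}
Let $X$ be bad with minimax winner $a$, and let $w$ be any candidate. There is a bad $X'$ with the same minimax winner and the same strong arcs such that $F(X')\notin R(X)\cup\{w\}$, and $X'_{ij}=X_{ij}$ whenever $|X_{ij}|\le d_a(X)$.
\end{lemma}
\begin{proof}
Put $\theta=d_a(X)$. The \emph{depth} of a candidate is its distance from $a$ along strong arcs, and is infinite outside $R(X)$. Keep all entries in $[-\theta,\theta]$. Give the strong arcs new distinct values above $\theta$, increasing in the following order, and give the opposite pairs the negatives of these values.
\begin{enumerate}
\item First come the strong arcs leaving $a$, in the order that they have in $X$.
\item Then come the other strong arcs, in nondecreasing order of the depth of the candidate they enter. If $w\notin R(X)$, we put an arc entering $w$ last. This is possible because $w$ has infinite depth, so that a strong arc entering $w$ does not leave $a$.
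\end{enumerate}
The resulting matrix $X'$ is generic and has $d_a(X')=\theta$. Its minimax winner and strong arcs are those of $X$.

We first show that $F(X')\ne a$. Suppose that $X'_{ae}>X'_{ij}$. If $(a,e)$ is not strong, its entry lies in $[-\theta,\theta]$ and is unchanged, while the entry of $(i,j)$ is either unchanged or below $-\theta$ in both matrices. If $(a,e)$ is strong, then $(i,j)$ is either not strong or an earlier arc leaving $a$. In every case $X_{ae}>X_{ij}$. By Lemma~\ref{lem:monotone}, $F(X')=a$ would imply $F(X)=a$, which is false.

Next let $e\in R(X)\setminus\{a\}$, and let $g$ precede $e$ on a shortest strong path from $a$. If $g=a$, then $X'_{ge}>\theta=d_g(X')$. If $g\ne a$, every strong arc entering $g$ comes before $(g,e)$ in our order, so again $X'_{ge}>d_g(X')$. By Lemma~\ref{lem:exclude}, $F(X')\ne e$.

Finally, if $w\notin R(X)$, the largest entry of $X'$ has the form $X'_{gw}$. It exceeds $d_g(X')$, so $F(X')\ne w$ by the same lemma. \qed
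\end{proof}

The fourth lemma uses supporters of the wrong winner to strengthen the minimax winner.

\begin{lemma}\label{lem:push}
Let $X$ be bad with minimax winner $a$, and suppose that $w=F(X)\notin R(X)$. There is a bad $X'$ with minimax winner $a$ in which every strong arc of $X$ is still strong, and such that for every $e\notin\{a,w\}$:
\begin{enumerate}
\item[(a)] $X'_{ae}>0$;
\item[(b)] if $X_{ae}>X_{wa}$, then $(a,e)$ is strong in $X'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Applying an odd increasing function to all entries does not change the chamber. We may therefore assume that $d_a(X)<1$ and that every strong arc has value above $5$. Then $X_{ae}>-1$ for all $e\ne a$. Since $w\notin R(X)$, we also have $|X_{wa}|<1$.

Let $\sigma$ rank $w$ first and $a$ second. Choose $t\in(1,2)$ such that $X'=X+tV^\sigma$ is generic. Positive involvement gives $F(X')=w$. For $e\notin\{a,w\}$ we have $X'_{ae}=X_{ae}+t>0$, which is (a). It follows that
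\[
d_a(X')=X_{wa}+t\in(0,3).
\]
Every strong arc of $X$ has value above $3$ in $X'$. So $a$ is still the minimax winner, these arcs are still strong, and $X'$ is bad. Lastly, $X_{ae}>X_{wa}$ gives $X'_{ae}>d_a(X')$, which is (b). \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ordinal}]
Suppose that a bad matrix exists, and choose one for which the set $R$ of reachable candidates is as large as possible. Let $a$ be its minimax winner. By Lemma~\ref{lem:reorder}, there is a bad $X^1$ with minimax winner $a$ such that $R(X^1)=R$ and $w=F(X^1)\notin R$.

The set $O=A\setminus R$ is thus nonempty. Each of its members is entered by a strong arc of $X^1$, and that arc must start in $O$. So $O$ contains a directed cycle of strong arcs, and $|O|\ge3$.

Apply Lemma~\ref{lem:push} to $X^1$ to obtain a bad $X^2$. We have $R(X^2)\supseteq R$, and equality holds by maximality. For $e\in O\setminus\{w\}$, the pair $(a,e)$ is therefore not strong, and part (a) gives
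\begin{equation}\label{eq:weak}
0<X^2_{ae}\le d_a(X^2).
\end{equation}

Apply Lemma~\ref{lem:reorder} to $X^2$ and $w$ to obtain a bad $X^3$. It has $R(X^3)=R$, its winner $w'=F(X^3)$ lies in $O\setminus\{w\}$, and the entries in \eqref{eq:weak} are unchanged. Choose $e\in O\setminus\{w,w'\}$. Using \eqref{eq:weak} for both $e$ and $w'$, we get
\[
X^3_{ae}>0>X^3_{w'a}.
\]

Now apply Lemma~\ref{lem:push} to $X^3$, whose winner is $w'$. By part (b), the resulting bad matrix $X^4$ has $R(X^4)\supseteq R\cup\{e\}$. This contradicts the choice of $R$. \qed
\end{proof}

The theorem transfers to the usual setting of finite electorates and set-valued methods.

\begin{corollary}\label{cor:finite}
Let $\Phi$ assign a nonempty set of winners to every finite profile of rankings of $A$. Suppose that $\Phi$ depends only on the order of the entries of the margin matrix, selects only the Condorcet winner when there is one, and selects a single candidate when the margins are generic. Suppose also that a winner remains a winner when a voter ranking it first is added. Then $\Phi$ selects the minimax winner whenever the margins are generic.
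\end{corollary}
\begin{proof}
Every chamber contains a matrix with even integer entries. By McGarvey's construction, $\Phi$ defines an ordinal Condorcet map $F$. To check positive involvement for $X$ and $X+tV^\sigma$, perturb $X$ and $t$ to rational values and then scale them to even integers. Neither chamber changes. Realise $X$ by a finite profile and add $t$ voters with ranking $\sigma$, one at a time. The winner is retained at every step, and is unique at the end. So Theorem~\ref{thm:ordinal} applies. \qed
\end{proof}

For ordinal methods, resolvability implies a single winner at generic margins~\cite[Lemma 3]{H24}. Thus, on generic margins, Corollary~\ref{cor:finite} gives for every $m$ the characterisation suggested there for $m=4$. It also implies~\cite[Theorem 4]{H24}. Indeed, if $m-1\ge3$ candidates form a cycle with large margins and each narrowly beats the remaining one, minimax elects that Condorcet loser.

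\subsection{Majority-consistent rules -- Results}
We now return to arbitrary rules, which may use much more of a profile than its margins. If a rule is not ordinal, an almost exact faithful report can mislead everybody. If it is ordinal but not minimax, Theorem~\ref{thm:ordinal} supplies a failure of positive involvement, and we turn this failure into an election in which accurate media does harm.

\begin{theorem}\label{thm:backfire}
Let $f$ be a majority-consistent rule whose clear profiles are dense, and suppose that $f$ is not minimax. For every $\eta>0$ there are a profile $x$, a faithful report $y$ with $\|y-x\|_1<\eta$, probabilities $0<q<p\le1$ and a weight $c>0$ such that the weights $0$ and $c$ are clear and
\[
S(0)\le\tfrac12+\eta,\qquad S(c)\ge1-\eta .
\]
Moreover, some class of positive mass that ranks the winner first is unsurprised at weight $0$ and surprised at weight $c$. If $f$ depends only on the order of the margins, we can take $y=x$.
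\end{theorem}
\begin{proof}
We may assume that $\eta<\frac14$. We take $q=\frac12$ in both cases below.

\smallskip
\emph{Case 1: two clear profiles with different winners have margins in the same chamber.} Let $D$ be the set of profiles with margins in that chamber. It is convex and open in $\Delta$. For each candidate $b$, take the closure in $D$ of the set of clear profiles in $D$ that elect $b$. These finitely many closed sets cover $D$, and at least two are nonempty. Since $D$ is connected, two of them meet. Hence there are clear $x,y\in D$ with $f(x)\ne f(y)$ and $\|y-x\|_1<\eta$. After a small perturbation, $x$ has full support. The report $y$ is faithful because both profiles lie in $D$.

Choose $c$ so large that $cy+qx$ is clear and has winner $f(y)$. Then choose $p$ sufficiently close to $q$. By \eqref{eq:view}, every $z_\sigma(0)$ is clear with winner $f(x)$, and every $z_\sigma(c)$ is clear with winner $f(y)$. Thus $S(0)=0$ and $S(c)=1$.

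\smallskip
\emph{Case 2: clear profiles with margins in the same chamber always have the same winner.} By McGarvey's construction and density, every chamber contains the margins of a clear profile. So there is an ordinal map $F$ with $f(x)=F(\mu(x))$ at every clear profile with generic margins. We proceed in three steps.

\emph{Step 1: $F$ elects Condorcet winners.} Let $a$ be the Condorcet winner of a generic $X$. Take a small $\lambda>0$, and take $\rho$ with $0<\rho<\frac\lambda2\min_{b\ne a}X_{ab}$. For each $b\ne a$, put mass $\frac\lambda2X_{ab}-\rho$ on a ranking with $a$ second to last and $b$ last. Put mass $\frac12+\rho$ on rankings with $a$ first, and spread the remaining mass uniformly over rankings with $a$ last.

The mass that prefers $a$ to $b$ is $\frac12(1+\lambda X_{ab})$, so this margin is $\lambda X_{ab}$. The voters who do not rank $a$ first contribute $O(\lambda)$ to the margins within $A\setminus\{a\}$. By McGarvey's construction on $A\setminus\{a\}$, we can therefore distribute the voters who rank $a$ first so that the whole margin matrix is $\lambda X$. A nearby clear profile has margins in the chamber of $X$, and a majority in it ranks $a$ first. Hence $F(X)=a$.

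\emph{Step 2: a line on which the winner leaves and returns.} If $F$ always chose the minimax winner, then $f$ would do so at every clear profile with generic margins. Such profiles are dense, and the functions $d_b$ are continuous, so $f$ would be minimax. By Theorem~\ref{thm:ordinal}, $F$ therefore violates positive involvement. There are a generic $X$, a ranking $\sigma$ with $a=F(X)$ first, and $s>0$ such that $X+sV^\sigma$ is generic and does not elect $a$. Let
\[
I=\{t\in\mathbb R:\ X+tV^\sigma\text{ is generic and }F(X+tV^\sigma)=a\}.
\]
For large positive $t$ the Condorcet winner is $a$, and for large negative $t$ it is the last candidate of $\sigma$. So $I$ contains all large $t$ and is bounded below. Move $X$ along the line to a point of $I$ close enough to $\inf I$, and change $s$ so that $X+sV^\sigma$ stays fixed. We then have $s>0$ and
\begin{equation}\label{eq:line}
0\in I,\qquad s\notin I,\qquad I\cap(-\infty,-s/2]=\emptyset .
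\end{equation}
Fix $t_1\in I$ with $t_1>s$.

\emph{Step 3: the election.} Let $\bar\sigma$ be the reverse of $\sigma$, so that $V^{\bar\sigma}=-V^\sigma$. For a small $\lambda>0$, choose a profile $x'$ of full support with $\mu(x')=\lambda X$. Set
\[
y=x=\frac{1-\eta}{2}\,(\mathbf 1_\sigma+\mathbf 1_{\bar\sigma})+\eta x',\qquad
p=q+\frac{q\eta\lambda t_1}{x_\sigma},\qquad
c=q\Bigl(\frac{t_1}{s}-1\Bigr).
\]
Then $\mu(x)=\eta\lambda X$, and $p<1$ if $\lambda$ is small. Both $x_\sigma$ and $x_{\bar\sigma}$ lie strictly between $\frac{1-\eta}2$ and $\frac{1+\eta}2$, so $r=x_{\bar\sigma}/x_\sigma>\frac35$. By \eqref{eq:view}, the margins of $z_\sigma(0)$, $z_\sigma(c)$ and $z_{\bar\sigma}(c)$ are positive multiples of
\[
X+t_1V^\sigma,\qquad X+sV^\sigma,\qquad X-rsV^\sigma,
\]
respectively. After changing $s$ slightly, and $c$ with it, we may assume that the third matrix is generic too. By \eqref{eq:line} and $r>\frac35$, the map $F$ elects $a$ at the first matrix and at neither of the others.

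It remains to make the weights clear. Keep $p,q,c$ fixed and vary $x$, always with $y=x$. Each view is obtained from $x$ by multiplying its coordinates by positive constants. After normalisation, this is a homeomorphism of $\Delta$. So the profiles $x$ for which both weights are clear contain a finite intersection of open dense sets. Move $x$ into this intersection, by so little that its margins and the three matrices above stay in their chambers, and $x_\sigma,x_{\bar\sigma}>\frac{1-\eta}2$ still holds.

Now $a$ wins. Class $\sigma$, which ranks $a$ first, is unsurprised at weight $0$. Classes $\sigma$ and $\bar\sigma$ are both surprised at weight $c$. Hence $S(0)\le1-x_\sigma<\frac12+\eta$ and $S(c)\ge x_\sigma+x_{\bar\sigma}>1-\eta$. A rule that depends only on the order of the margins falls under this case, which proves the last assertion. \qed
\end{proof}

\begin{corollary}\label{cor:main}
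Let $m\ge3$, and let $f$ be a majority-consistent rule whose clear profiles are dense. The following are equivalent, where (ii)--(iv) range over all profiles, faithful reports, probabilities $0<q<p\le1$, clear weights and classes of positive mass.
\begin{enumerate}
\item[(i)] $f$ is minimax.
\item[(ii)] A class that is unsurprised at some weight is unsurprised at every larger weight.
\item[(iii)] The media never increases the surprised fraction: $S(c)\le S(0)$.
\item[(iv)] A class that ranks the winner first is never surprised.
\end{enumerate}
\end{corollary}
\begin{proof}
If $f$ is minimax, it elects the unique minimax winner at every clear profile. A class is then unsurprised exactly when \eqref{eq:threshold} holds, so Theorem~\ref{thm:minimax} gives (ii)--(iv). If $f$ is not minimax, Theorem~\ref{thm:backfire} with $\eta<\frac14$ violates all three. \qed
\end{proof}

We note three consequences. By Lemma~\ref{lem:conc}, each describes large random networks with high probability.
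\begin{enumerate}
\item Under minimax, a sufficiently influential faithful source removes all surprise. Write $\gamma(X)=\min_{b\ne a}d_b(X)-d_a(X)$ for the lead of the winner $a$. By \eqref{eq:threshold}, nobody is surprised once $q\gamma(X)+c\gamma(Y)>2(p-q)\max_\sigma x_\sigma$.
\item Ranked Pairs and the Schulze rule are ordinal and majority-consistent, and never elect a Condorcet loser. For $m\ge4$ they thus differ from minimax. Under either of them, perfectly accurate media can leave almost everybody surprised in an election where about half would otherwise have been right.
\item There is no intermediate behaviour among the rules we consider. The supremum of $S(c)-S(0)$ over all parameters and faithful reports is $0$ for minimax and at least $\frac12$ for every other rule.
\end{enumerate}

\section{Analysing the assumptions}\label{sec:assumptions}
Some condition such as majority consistency is needed, since a constant rule surprises nobody. We now examine the assumptions on the media and on the network.

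\subsection{Exactly accurate media}
If only the report $y=x$ is allowed, more rules have property (ii). Raising $c$ then moves each normalised view along a segment towards $x$. So any rule with convex winning regions, such as plurality, has the property. Convexity is the consistency axiom in Young's characterisation of scoring rules~\cite{Young}. There are also Condorcet examples other than minimax.

\begin{proposition}
For $m=4$, the rule that minimises $D_a(X)=\max\{d_a(X),\sum_{b\ne a}X_{ba}\}$ elects Condorcet winners, is not minimax, and has property (ii) for accurate reports.
\end{proposition}
\begin{proof}
A Condorcet winner is the only candidate with $D_a<0$. Suppose that three candidates form a cycle with margins $3$ and that each beats the fourth by $2$. The fourth is then the unique minimax winner, but has $D=6$, while the others have $D=3$. So the two rules differ on an open set. As for minimax, the minimiser of $D$ at a clear profile is unique.

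With an accurate report, the view of class $\sigma$ has margins proportional to $X+tV^\sigma$, where $t=(p-q)x_\sigma/(q+c)$ decreases in $c$. As a function of $t$, the score $D$ of the first candidate of $\sigma$ has slopes in $\{-3,-1\}$, and that of the last has slopes in $\{1,3\}$. The score of each middle candidate has the form $|t-t_0|+\text{constant}$. The difference of any two scores is therefore monotone in $t$. A candidate that is the unique minimiser at $0$ and at $t$ is thus the unique minimiser in between. \qed
\end{proof}

\subsection{General connection probabilities}
Theorem~\ref{thm:minimax} uses the fact that a voter observes all other classes with the same probability $q$. Without this, even minimax can fail. For three candidates, consider
\[
(X_{12},X_{23},X_{31})=(1,-9,-1),\qquad (Z_{12},Z_{23},Z_{31})=(9,12,6).
\]
Candidate $1$ is the minimax winner of both matrices, but candidate $3$ is the minimax winner of their sum $(10,3,5)$. Choose profiles $x,z$ of full support with margins $\lambda X$ and $\lambda Z$, and let $\sigma$ maximise $z_\sigma/x_\sigma$. Let class $\sigma$ observe class $\tau$ with probability $\kappa z_\tau/x_\tau$, for a small $\kappa>0$. No class is then more visible to these voters than their own. Without the media their view is $\kappa z$, and they are right. With an accurate report of weight $\kappa$ their view is $\kappa(x+z)$, and they are wrong.

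Combining this with Corollary~\ref{cor:main}, no majority-consistent rule for three candidates with dense clear profiles has property (ii) for faithful reports in all directed block models.

\section{Conclusion}
With two candidates, faithful media never misleads a voter who would otherwise be right, and the winner's supporters foresee the result. In the two-parameter connection model with more candidates, each of these properties singles out minimax among the majority-consistent rules that we consider. The proof also characterises minimax, for any number of candidates and generic margins, among single-valued ordinal Condorcet rules.

Our negative result is a worst-case statement, in which $p$, $q$ and $c$ are chosen after the rule. It would be useful to know how often the media backfires for fixed parameters and realistic electorates. Another open problem is to describe all the rules for which exactly accurate media is harmless. That family contains the scoring rules, minimax and the four candidate rule of Section~\ref{sec:assumptions}.

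\end{document}
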